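# Incomplete Choleski Decomposition in Nearly Linear Work for Every Planar Symmetric M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that for every symmetric M-matrix of order $n$ with a planar graph, and every drop tolerance $\tau$, there is an ordering in which unmodified incomplete Choleski decomposition takes $n\log^{O(1)}(n/\tau)$ operations. The bound does not depend on the entries of the matrix. Complete decomposition can require order $n^{3/2}$ operations in every ordering. The proof rests on an approximate separator theorem, in which polylogarithmically many vertices replace the usual $\sqrt n$. The ordering depends on the entries and is found by a greedy rule in polynomial, though not nearly linear, time. The bound fails for grids with two layers.

## 1. Introduction

The discretization of an equation

$$-\frac{\partial}{\partial x}\,a_1\frac{\partial u}{\partial x}-\frac{\partial}{\partial y}\,a_2\frac{\partial u}{\partial y}+a_0u=g,\qquad a_1,a_2>0,\quad a_0\geqslant0, \tag{1.1}$$

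by five-point differences leads to a linear system whose matrix $A$ is a symmetric M-matrix\* with a planar graph. In applications the coefficients may be anisotropic and may jump by many orders of magnitude.

Meijerink and van der Vorst [13] proposed to solve such systems by conjugate gradients combined with an incomplete decomposition $A=LL^T-R$ (the ICCG method). They attributed its success to the smallness of most entries of the complete Choleski factor. This raises the question whether, for *arbitrary* coefficients, so many entries are negligible that an accurate decomposition costs nearly linear work. We shall show that this is so in a suitable ordering.

Let $A$ be scaled to unit diagonal, and let IC($\tau$) denote elimination in which off-diagonal entries of modulus at most $\tau$ are dropped from the pivot row and column (compare [14]). Our main result, Theorem 5.1, states that for planar $A$ and $0<\tau\leqslant1/e$ there is an ordering in which IC($\tau$) takes

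$$O\big(n\log^{30}n\,\log^{10}(1/\tau)\big) \tag{1.2}$$

operations, with an absolute constant. The ordering depends on $A$ and $\tau$. Our rule for finding it takes $O(n^4)$ operations, which are not counted in (1.2).

For complete decomposition, nested dissection takes $O(n^{3/2})$ operations [7], [11], and on a square grid no ordering does better [7], [8]. Orderings for incomplete decomposition that use the entries, or a hierarchy of grids, have been studied experimentally [6], [15].

The closest earlier theorem is that of Schäfer, Sullivan and Owhadi [17]. They obtain highly accurate incomplete decompositions of elliptic operators in nearly linear work. Their constants depend on the ellipticity bounds, and for (1.1) their theory uses a multiresolution basis. The bounds for hierarchical LU-decomposition in [2] also depend on the contrast of the coefficients. Randomized elimination [10] allows arbitrary weights, but it reweights the retained entries and its cost is polynomial in the reciprocal of the accuracy of the factorization. Planar diagonally dominant systems can already be solved iteratively in linear work [9]. Our subject is the cost of an accurate triangular decomposition.

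In Section 2 the work of IC($\tau$) is expressed in terms of the complete decomposition.

In Section 3 we prove an inequality for weighted planar graphs, and in Section 4 we derive the approximate separator theorem from it.

In Section 5 the ordering is constructed, while in Section 6 the result is applied to (1.1) and compared with a nonplanar example.

\* That is, $a_{ij}\leqslant0$ for $i\ne j$, $A$ is nonsingular and $A^{-1}\geqslant0$. A symmetric M-matrix is positive definite. Its graph has an edge $ij$ whenever $i\neq j$ and $a_{ij}\ne0$.

## 2. Incomplete Decompositions with a Drop Tolerance

*Notation.* Throughout, $A$ is a symmetric M-matrix with index set $V$ and order $n\geqslant3$. Unless stated otherwise it has unit diagonal, so that $A=I-B$ with $B\geqslant0$ of spectral radius less than 1. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

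For $T\subset V$ and distinct $x,y\in V$, define the *coupling*

$$k_T(x,y)=\sum b_{xv_1}b_{v_1v_2}\cdots b_{v_ry}.$$

The sum is over all walks from $x$ to $y$ whose inner vertices $v_1,\dots,v_r$ ($r\geqslant0$) lie outside $T\cup\{x,y\}$. By the Neumann series, $-k_T(x,y)$ is the $(x,y)$ entry of the Schur complement left after eliminating all unknowns outside $T\cup\{x,y\}$.

For $x,y\notin T$ define the *correlation*

$$\gamma_T(x,y)=G_{xy}/\sqrt{G_{xx}G_{yy}},$$

where $G$ is the inverse of the principal submatrix of $A$ on $V\setminus T$. It is unchanged by symmetric positive diagonal scaling of $A$. For $x\neq y$, the inverse of the $2\times2$ block of $G$ on $\{x,y\}$ has off-diagonal entry $-k_T(x,y)$ and diagonal entries at most 1. Hence

$$k_T(x,y)\leqslant\gamma_T(x,y)\leqslant1. \tag{2.1}$$

A coupling does not depend on whether its endpoints belong to $T$, so all couplings lie in $[0,1]$. They decrease when $T$ grows. For distinct $s,t\in T$, $x\notin T$ and $Z\subset V$ we also have

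$$k_T(s,t)\geqslant k_T(s,x)\,k_T(x,t), \tag{2.2}$$

$$k_T(s,t)-k_{T\cup Z}(s,t)\leqslant\sum_{z\in Z\setminus T}\big(k_T(s,t)-k_{T\cup\{z\}}(s,t)\big). \tag{2.3}$$

The right side of (2.2) counts the walks that visit $x$ exactly once. Inequality (2.3) holds because a walk with an inner vertex in $Z$ is counted at least once on the right.

We need the following comparison theorem.

**THEOREM 2.1** (MEIJERINK AND VAN DER VORST [13, Theorems 2.2 and 3.1]). *Let $A$ be an M-matrix, with any diagonal, and let $A'$ satisfy*

$$a_{ij}\leqslant a'_{ij}\leqslant0\quad(i\ne j),\qquad a_{ii}\leqslant a'_{ii}. \tag{2.4}$$

*Then $A'$ is an M-matrix. The matrices obtained from $A$ and $A'$ by one elimination step are M-matrices and again satisfy (2.4).*

Given an ordering, let $T(x)$ be the set of unknowns that come after $x$, and put

$$d_x=\#\{s\in T(x): k_{T(x)}(x,s)>\tau\}.$$

The next theorem reduces our problem to a bound for $\sum d_x^2$.

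**THEOREM 2.2.** *In any ordering, IC($\tau$) gives a regular splitting $A=LL^T-R$ with $0\leqslant r_{ij}\leqslant\tau$. Column $x$ of $L$ has at most $d_x$ off-diagonal nonzeros. If $A$ has $N$ nonzeros, the number of operations is $O(N+\sum_xd_x^2)$.*

*Proof.* Dropping entries of $A'$ preserves (2.4). By induction and Theorem 2.1, the current matrices of the complete and the incomplete process therefore satisfy (2.4) at every stage. So the pivots are positive, and an entry $(x,s)$ can be retained only if $k_{T(x)}(x,s)>\tau$. Stage $x$ updates or creates at most $d_x^2$ entries.

Each off-diagonal place is tested once, and $R$ consists of the moduli of the dropped entries. Finally, $L$ has positive diagonal and nonpositive off-diagonal entries, so $(LL^T)^{-1}\geqslant0$. □

## 3. Cutoff Functions on Planar Graphs

For a graph with edge weights $c_{uv}>0$, write

$$E(f)=\sum_{uv}c_{uv}(f_u-f_v)^2,$$

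where each edge is counted once. We shall use a classical representation of weighted planar graphs by convex functions.

**THEOREM 3.1** (TUTTE [19] AND MAXWELL; see [16, Sections 12 and 13]). *Let a simple plane triangulation have positive weights on its inner edges. Place the outer vertices at the corners of a triangle $\Delta$, and define the positions of the inner vertices by $\sum_uc_{uv}(p_u-p_v)=0$. This gives a straight-line drawing with nondegenerate faces. Moreover, there is a convex function $\varphi$ on $\Delta$, affine on each face, whose gradient jumps across each inner edge $uv$ by a normal vector of length $c_{uv}|p_u-p_v|$.*

We work with the Legendre transform

$$\psi(\eta)=\max_v\big(p_v\cdot\eta-\varphi(p_v)\big),\qquad\eta\in\mathbb R^2.$$

The plane is tiled by the convex *cells* $Q_v=\partial\varphi(p_v)$. Each has nonempty interior, on which $\nabla\psi=p_v$. Two cells share a side exactly when their vertices are adjacent. For an inner edge $uv$, this side joins the gradients of $\varphi$ on the two adjacent faces. Thus

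$$Q_u\cap Q_v\ \text{ is perpendicular to }p_u-p_v\text{ and has length }c_{uv}|p_u-p_v|. \tag{3.1}$$

The following theorem is the basic estimate of this paper. Its proof uses sections of a convex function in place of balls, as in the theory of the linearized Monge–Ampère equation [4]. It also uses the method of touching paraboloids [3].

**THEOREM 3.2.** *Let a weighted planar graph have vertex set $U$, with $|U|\leqslant n$. Let $\mu$ be a probability measure on $U$ with $\mu(v)<1/2$ for all $v$. Then there are a set $Z$ of at most three vertices and a function $\chi:U\to[0,1]$ such that*

$$\mu\{\chi=1\}\geqslant1/162,\qquad\mu\{\chi=0\}\geqslant1/2,$$

*and, for every $f$ that vanishes on $Z$,*

$$\sum_{uv}c_{uv}(\chi_u-\chi_v)^2|f_uf_v|\leqslant C\log n\;E(f). \tag{3.2}$$

*Proof.* **Step 1: reduction to a triangulation.** Note that $|U|\geqslant3$. Triangulate the graph with new edges of weight $\delta$. Surround it by a triangle of three new vertices, each joined to two of the old outer vertices by edges of weight $\delta'\leqslant\delta$, so as to obtain a triangulation again. Extend $f$ and $\mu$ by zero.

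It suffices to prove the assertion for this graph. Indeed, as $\delta\to0$ we may pass to a subsequence on which $Z\cap U$, $\{\chi=0\}$ and $\{\chi=1\}$ are fixed and $\chi$ converges.

Apply Theorem 3.1 with $\Delta$ equilateral, centred at 0 and of inradius 1. For fixed $\delta$, all $p_v$ with $v\in U$ tend to 0 as $\delta'\to0$. Choose $\delta'$ so that $|p_v|\leqslant1/16$ on $U$.

**Step 2: choice of $\chi$.** For $a$ in the interior of $\Delta$, let $D_a(\eta)$ be the function $\psi(\eta)-a\cdot\eta$ minus its minimum. For $H>0$ define a compact convex set and a norm by

$$\Omega(a,H)=\{D_a\leqslant H\},\qquad\|b\|_{a,H}=H^{-1}\max_{\eta,\eta'\in\Omega(a,H)}b\cdot(\eta-\eta').$$

Let $D_a(\eta_*)=0$. Convexity gives $|b\cdot(\eta-\eta_*)|\leqslant\|b\|_{a,H}\max\{H,D_a(\eta)\}$ for all $\eta$.

Suppose that $\|a'-a\|_{a,H}\leqslant1/4$. Then

$$D_a(\eta)-(a'-a)\cdot(\eta-\eta_*)\geqslant\tfrac34D_a(\eta)-\tfrac14H.$$

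The left side is $\psi(\eta)-a'\cdot\eta$ plus a constant. It tends to infinity with $|\eta|$, so $a'$ is interior to $\Delta$. It vanishes at $\eta_*$, so it is at most $D_{a'}(\eta)$. Consequently

$$\Omega(a',H/2)\subset\Omega(a,H),\qquad\|\cdot\|_{a',H/2}\leqslant2\|\cdot\|_{a,H}. \tag{3.3}$$

Let $W(a,H)=\{v:\|p_v-a\|_{a,H}\leqslant1/4\}$. Taking $a'=p_v$, for which $\{D_{a'}=0\}=Q_v$, we obtain

$$Q_v\subset\Omega(a,H)\quad\text{for }v\in W(a,H). \tag{3.4}$$

Call $H$ *heavy* if $\mu(W(a,H))\geqslant1/2$ for some $a$. Since $\psi(\eta)-|\eta|$ is bounded below, $\|b\|_{0,H}\leqslant4|b|$ for large $H$. So large $H$ are heavy.

Small $H$ are not heavy. For a set $W(a,H)$ of measure at least $1/2$ contains two distinct vertices $u,v$, and then (3.4) gives

$$H\geqslant2\max_{\eta,\eta'\in Q_u}(p_u-p_v)\cdot(\eta-\eta')>0.$$

There are only finitely many such pairs.

Hence there is a heavy $H$ for which $H/2$ is not heavy. Take the corresponding $a$. In the norm $\|\cdot\|_{a,H}$, the ball of radius $1/4$ about $a$ is covered by at most 81 balls of radius $1/16$ with centres in it. One of these, with centre $a'$, contains vertices of total measure at least $1/162$. Write $\|\cdot\|=\|\cdot\|_{a',H/2}$ and put

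$$\chi_v=\min\{1,\max\{0,\,2-8\|p_v-a'\|\}\}.$$

By (3.3), $\mu\{\chi=1\}\geqslant1/162$. Since $H/2$ is not heavy, $\mu\{\chi=0\}\geqslant1/2$.

**Step 3: normalization.** By John's ellipse theorem, an affine change of the variable $\eta$ makes $\Omega(a',H/2)$ contain the disc $|\eta|\leqslant1$ and lie in the disc $|\eta|\leqslant2$. From now on $\psi$ denotes $2D_{a'}/H$ in the new variable, and $p_v$ denotes its gradient on $Q_v$.

Property (3.1) is preserved, with all weights multiplied by one positive constant. This follows from the identity $S^{-1}JS^{-T}=J/\det S$, where $J$ is rotation through a right angle. The constant does not affect (3.2).

We now have $0\leqslant\psi\leqslant1$ on the unit disc, and $2|b|\leqslant\|b\|\leqslant4|b|$. Together with (3.4) this gives

$$\chi_v>0\ \Longrightarrow\ |p_v|\leqslant1/8\ \text{ and }\ Q_v\subset\{|\eta|\leqslant2\}, \tag{3.5}$$

$$|\chi_u-\chi_v|\leqslant32\min\{1,|p_u-p_v|\}. \tag{3.6}$$

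**Step 4: choice of $Z$.** Take three equally spaced points on the circle $|\eta|=1/2$. Within distance $1/16$ of the $i$th point choose $\xi$ such that, for every $v$, the point $\xi+p_v/512$ has distance at least $c/n$ from all lines carrying sides of $Q_v$. This is possible for small $c$, since only $O(n)$ strips of width $2c/n$ are excluded.

Let $\eta_i$ maximize $\psi(\eta)-256|\eta-\xi|^2$ on the unit disc, and let $Q_{z_i}$ be a cell containing $\eta_i$. As $0\leqslant\psi\leqslant1$ there, $|\eta_i-\xi|\leqslant1/16$, so $|\eta_i|\leqslant5/8$. The point $\eta_i$ remains a maximizer when $\psi$ is replaced by its affine piece belonging to $z_i$. Hence $\eta_i=\xi+p_{z_i}/512$.

It follows that $|p_{z_i}|\leqslant32$, that $Q_{z_i}$ contains the disc of radius $c/n$ about $\eta_i$, and that

$$\psi(\eta)\leqslant\psi(\eta_i)+p_{z_i}\cdot(\eta-\eta_i)+256|\eta-\eta_i|^2\qquad(|\eta|\leqslant1). \tag{3.7}$$

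Put $Z=\{z_1,z_2,z_3\}$. The three original points span a triangle of width $3/4$, and each has been moved by at most $1/8$. So every line has distance at least $1/4$ from some $\eta_i$.

**Step 5: estimates along rays.** Fix $i$. For all but finitely many unit vectors $w$, the ray $\eta_i+tw$ passes through cells $Q_{v_0},Q_{v_1},\dots$, where $v_0=z_i$, and crosses their common sides transversally at times $t_1<t_2<\cdots$. Put

$$h_j=w\cdot(p_{v_j}-p_{v_{j-1}})>0,\qquad E_w=\sum_j\frac{t_j}{h_j}\,(f_{v_j}-f_{v_{j-1}})^2.$$

Consider a side $Q_u\cap Q_v$ whose line does not contain $\eta_i$. Let $\alpha$ be the angle between the ray and the normal of this side. An element $ds$ of the side subtends the angle $dw=\cos\alpha\,ds/t_j$, while $h_j=|p_u-p_v|\cos\alpha$. For an inner edge, (3.1) therefore gives

$$\int\frac{t_j}{h_j}\,dw=c_{uv}, \tag{3.8}$$

where the integral is over the rays that cross this side. Since $f$ vanishes at the outer vertices, we conclude that

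$$\int E_w\,dw\leqslant E(f). \tag{3.9}$$

Let $g(t)=\sum_{t_j\leqslant t}h_j$ be the increase in the slope of $\psi$ along the ray. For $t\leqslant1/8$, (3.7) at $\eta_i+2tw$ gives $t\,g(t)\leqslant1024t^2$. So the crossings in $(t/2,t]$ contribute at most 2048 to $\sum h_j/t_j$. There are no crossings before $c/n$, so all crossings up to time $1/8$ contribute at most $C\log n$.

If $w\cdot p_{v_r}\leqslant1/8$, the later crossings with $j\leqslant r$ contribute at most $8(1/8+32)$. As $f_{v_0}=0$, the Cauchy–Schwarz inequality yields

$$f_{v_r}^2\leqslant E_w\sum_{j\leqslant r}h_j/t_j\leqslant C\log n\;E_w\qquad\text{if }w\cdot p_{v_r}\leqslant1/8. \tag{3.10}$$

**Step 6: summation.** Assign each edge with $\chi_u\ne\chi_v$ to a point $\eta_i$ at distance at least $1/4$ from the line of $Q_u\cap Q_v$. Name its ends so that rays from $\eta_i$ cross from $Q_u$ into $Q_v$.

By (3.5), such a crossing has $t_j\leqslant3$, and hence $\cos\alpha\geqslant1/12$. Thus (3.6) gives

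$$(t_j/h_j)(\chi_u-\chi_v)^2\leqslant C\min\{1,h_j\}.$$

Also by (3.5), the interval $[w\cdot p_u,\,w\cdot p_v]$ meets $[-1/8,1/8]$. So (3.10) applies to $f_u$. Along one ray these intervals have disjoint interiors and lengths $h_j$. The sum of $\min\{1,h_j\}$ over the assigned edges is therefore at most 3.

Using (3.8), (3.10) and (3.9), and summing over $i$, we find

$$\sum_{uv}c_{uv}(\chi_u-\chi_v)^2f_u^2\leqslant C\log n\;E(f).$$

Since $|f_uf_v|\leqslant2f_u^2+(f_u-f_v)^2$, this proves (3.2). □

## 4. Approximate Separators

A separator makes the correlations between its two sides zero. We now show that far fewer vertices suffice to make correlations very small. We need one fact about exact separation.

**THEOREM 4.1** (LIPTON AND TARJAN [12, Lemma 2 and its proof]). *Let a connected planar graph have a rooted spanning tree and nonnegative vertex weights of sum at most 1. Then there are two tree paths starting at the root whose removal leaves components of weight at most $2/3$.*

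In the next proof Theorem 3.2 is applied at regularly spaced points of such paths. These points resemble the portals used in planar distance oracles [18]. The last step is Agmon's method [1].

**THEOREM 4.2.** *Let $A$ be a symmetric M-matrix with a planar graph, let $\mu$ be a probability measure on $V$, and let $0<\epsilon<1$. Then there is a set $Z$ with*

$$|Z|\leqslant C\log^{11}n\,\log^4(2/\epsilon)$$

*such that for every $x\notin Z$*

$$\mu\{y\notin Z:\gamma_Z(x,y)>\epsilon\}<9/10.$$

*Proof.* Scale $A$ on both sides by the diagonal matrix with diagonal $A^{-1}\mathbf 1$. Its row sums are then positive. With $c_{uv}=-a_{uv}$ we have $E(f)\leqslant f^TAf$.

Put $c_0=1/162$, $c_1=c_0e^{-4}/4$ and $\beta=2\log(n/c_1)$. A parameter $\Lambda\geqslant1$ will be fixed at the end.

We construct a set $Z$, initially empty, and edge lengths $\omega_{uv}$, initially zero. Both only increase. Let $d$ be the shortest-path distance in the graph with $Z$ removed. It is infinite if there is no path, in particular if an endpoint lies in $Z$.

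**Step 1: refinement at a vertex.** To *refine at* $y\notin Z$, let $U=\{v:d(y,v)\leqslant1\}$, and let $\nu$ be the probability measure on $U$ proportional to $e^{-\beta d(y,v)}$.

If some vertex has $\nu(v)\geqslant1/2$, add it to $Z$. Otherwise apply Theorem 3.2 to $\nu$ and the subgraph induced on $U$. Add the resulting vertices to $Z$, and add $(\chi_u-\chi_v)^2$ to $\omega_{uv}^2$ for each edge of this subgraph.

The effect is measured by

$$M(x)=\sum_ve^{-\beta d(x,v)},$$

which never increases and lies in $[1,n]$ while $x\notin Z$. We claim:

$$\text{if }d(x,y)\leqslant2/\beta,\text{ refinement at }y\text{ multiplies }M(x)\text{ by at most }1-c_1. \tag{4.1}$$

There is a set $X\subset U$ with $\nu(X)\geqslant c_0$ whose vertices are afterwards at distance at least $1/2$ from $x$. In the first case take the removed vertex. In the second take $\{\chi=0\}$ if $\chi_x\geqslant1/2$, and $\{\chi=1\}$ otherwise. A path from $x$ to $X$ inside $U$ then has new length at least $1/2$. A path that leaves $U$ has length at least $1-2/\beta\geqslant1/2$.

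Before the refinement, corresponding terms of $M(x)$ and $M(y)$ differ by a factor of at most $e^2$. Moreover $U$ carries at least half of $M(y)$, since $ne^{-\beta}\leqslant1$. So $X$ contributed at least $2c_1M(x)$ to $M(x)$. Afterwards it contributes at most $ne^{-\beta/2}=c_1$. This proves (4.1).

**Step 2: the construction.** We proceed in rounds. If every ball $\{v:d(x,v)\leqslant\Lambda\}$ has $\mu$-measure less than $9/10$, we stop.

Otherwise take the centre of a ball of measure at least $9/10$ as the root of a shortest-path tree of its component, and apply Theorem 4.1 with weights $\mu$. On each of the two paths select the root, and then repeatedly the first vertex more than $1/\beta$ beyond the last one selected. Continue as long as the distance from the root is at most $2\Lambda$. Refine at all selected vertices, computing every refinement from the state at the start of the round.

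At most $4\beta\Lambda+2$ vertices are selected in a round. Since the paths are shortest paths, any vertex is within distance 1 of at most $4\beta+2$ of them. So each edge takes part in at most $5\beta$ refinements per round.

**Step 3: the number of rounds.** Suppose that after $m$ rounds there is still a ball $Y$ of radius $\Lambda$, with centre $x_*$ and $\mu(Y)\geqslant9/10$. For each $y\in Y$ fix a path $P_y$ from $x_*$ to $y$ of present length at most $\Lambda$. This path existed, and was no longer, in every earlier round.

Consider one of those rounds. Its ball meets $Y$ in measure at least $8/10$. After removal of its two tree paths, the component containing $x_*$, if there is one, has measure at most $2/3$. So for a set of $y$ of measure at least $8/10-2/3>1/8$, the path $P_y$ meets a tree path within distance $2\Lambda$ of the root. It then passes within $1/\beta$ of a selected vertex.

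By averaging, one fixed path $P_y$ does so in at least $m/8$ rounds. Mark at most $\beta\Lambda+1$ of its vertices so that each of its vertices is within present distance $1/\beta$ of a marked one. In each of these rounds (4.1) applies to a marked vertex. Marked vertices have not been removed, so this can happen at most $c_1^{-1}\log n$ times to each. Therefore

$$m\leqslant8(\beta\Lambda+1)\,c_1^{-1}\log n.$$

Thus the construction stops after at most $C\beta^2\Lambda$ rounds, with

$$|Z|\leqslant C\beta^3\Lambda^2. \tag{4.2}$$

Each edge has taken part in at most $C\beta^3\Lambda$ refinements. Adding the inequalities (3.2), we obtain a number $K=C_1\beta^4\Lambda$, with $C_1\geqslant 1$ absolute, such that $\omega_{uv}^2\leqslant K$ and

$$\sum_{uv}c_{uv}\omega_{uv}^2|f_uf_v|\leqslant K\,f^TAf\qquad\text{if }f=0\text{ on }Z. \tag{4.3}$$

**Step 4: decay of correlations.** Fix $x\notin Z$. Let $A_0$ be the principal submatrix on $V\setminus Z$, and let $G=A_0^{-1}$. Put

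$$\rho_v=\frac{\min\{d(x,v),\Lambda\}}{2\sqrt K},\qquad f_v=e^{\rho_v}G_{vx}.$$

On each remaining edge $|\rho_u-\rho_v|\leqslant\omega_{uv}/(2\sqrt K)\leqslant1/2$. Since $\cosh s-1\leqslant s^2$ for $|s|\leqslant1$, (4.3) gives

$$G_{xx}=(e^{\rho}f)^TA_0(e^{-\rho}f)=f^TA_0f-2\sum_{uv}c_{uv}\big(\cosh(\rho_u-\rho_v)-1\big)f_uf_v\geqslant\tfrac12f^TA_0f.$$

By the Cauchy–Schwarz inequality, $f_y^2\leqslant G_{yy}\,f^TA_0f\leqslant2G_{xx}G_{yy}$. Hence

$$\gamma_Z(x,y)\leqslant\sqrt2\exp\Big(-\frac{\sqrt\Lambda}{2\sqrt{C_1}\,\beta^2}\Big)\qquad\text{if }y\notin Z,\ d(x,y)>\Lambda.$$

Choose $\Lambda=4C_1\beta^4\log^2(2/\epsilon)$, so that the right side is less than $\epsilon$. The stopping rule and (4.2) give the theorem. □

## 5. An Ordering for Planar Matrices

The set in Theorem 4.2 need not disconnect the graph, so the recursion of nested dissection is not available. We use a greedy rule instead. The rule involves no drawing of the graph, and Theorem 4.2 enters only in its analysis.

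Let $0<\tau\leqslant1/e$ and $\theta=1/\log(1/\tau)$. Put

$$w_T(s,t)=k_T(s,t)^\theta,\qquad\Psi(T)=\sum_{s,t\in T,\ s\ne t}w_T(s,t),$$

where the sum is over ordered pairs. Thus $\Psi(T)$ is a smoothed count of the significant entries in the Schur complement on $T$.

*Ordering rule.* Start with $T=\emptyset$. Repeatedly add to $T$ a vertex $z\notin T$ that minimizes $\Psi(T\cup\{z\})$. Eliminate the unknowns in the reverse of the order in which they were added.

Let $G$ be the inverse of the principal submatrix on $V\setminus T$. It gives all the couplings needed in one step in $O(n^3)$ operations, since

$$k_{T\cup\{z\}}(s,t)=k_T(s,t)-k_T(s,z)\,G_{zz}\,k_T(z,t).$$

The whole rule therefore takes $O(n^4)$ arithmetic operations and evaluations of powers.

**THEOREM 5.1.** *Let $A$ be a symmetric M-matrix with unit diagonal and a planar graph, and let $0<\tau\leqslant1/e$. In the above ordering,*

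$$\sum_xd_x^2\leqslant C\,n\log^{30}n\,\log^{10}(1/\tau).$$

*Consequently IC($\tau$) produces a regular splitting $A=LL^T-R$, with $0\leqslant r_{ij}\leqslant\tau$, in the number of operations given by (1.2).*

*Proof.* Let $\epsilon=\frac12\tau^{2\log n}$, so that $(2\epsilon)^\theta=n^{-2}$. Let $q\geqslant1$ be the bound for $|Z|$ in Theorem 4.2 with this $\epsilon$. Then

$$q\leqslant C\log^{15}n\,\log^4(1/\tau).$$

For $T\ne V$ define

$$D(T)=\max_{x\notin T}\sum_{s\in T}w_T(s,x).$$

Writing $D=D(T)$, we claim that

$$\min_{z\notin T}\Psi(T\cup\{z\})-\Psi(T)\leqslant2D-\frac{\theta}{2q}\Big(\frac{D^2}{10}-2qD-1\Big). \tag{5.1}$$

Adding any vertex creates new terms of sum at most $2D$, and increases no old term. So (5.1) holds if the bracket is not positive. Suppose that it is positive.

Let $x$ attain the maximum in $D(T)$. Apply Theorem 4.2 to the measure $\mu(s)=w_T(s,x)/D$ on $T$, and let $Z$ be the resulting set. Since $w_T\leqslant1$, we have $\mu(Z)\leqslant q/D$.

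Consider the ordered pairs $s,t\in T\setminus Z$ with $\gamma_Z(s,t)\leqslant\epsilon$. They have $s\ne t$, and their product measure is at least $1/10-2q/D$. By (2.2), $w_T(s,t)\geqslant D^2\mu(s)\mu(t)$. So the sum of $w_T(s,t)$ over these pairs is at least $D^2/10-2qD$.

Discard the pairs with $k_T(s,t)<2\epsilon$. This lowers the sum by at most 1. For each remaining pair, (2.1) gives

$$k_{T\cup Z}(s,t)\leqslant k_Z(s,t)\leqslant\epsilon\leqslant\tfrac12k_T(s,t).$$

Now use (2.3) and the inequality $1-(1-u)^\theta\geqslant\theta u$, valid for $0\leqslant u\leqslant1$ because $\theta\leqslant1$. We obtain

$$\sum_{z\in Z\setminus T}\big(w_T(s,t)-w_{T\cup\{z\}}(s,t)\big)\geqslant\frac\theta2\,w_T(s,t).$$

Summing over the remaining pairs shows that $Z\setminus T$ is nonempty. It also shows that one of its at most $q$ vertices lowers the old terms of $\Psi$ by at least the amount subtracted in (5.1). This proves the claim.

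The right side of (5.1) is at most

$$3D+1-\frac{\theta D^2}{20q}\leqslant\frac{91q}{\theta}-\frac{\theta D^2}{40q}.$$

When the rule adds $x$, its current set is $T(x)$. Summing over all $n$ steps, and using $\Psi(V)\geqslant0=\Psi(\emptyset)$, we get

$$\sum_xD(T(x))^2\leqslant3640\,nq^2/\theta^2.$$

Finally, $k_T(x,s)>\tau$ implies $w_T(x,s)>1/e$. Hence $d_x\leqslant eD(T(x))$, which gives the stated bound. A planar matrix has $O(n)$ nonzeros, so Theorem 2.2 completes the proof. □

**COROLLARY 1.** *With the same ordering and the same absolute tolerance, the bound (1.2) holds for every symmetric $A'$ satisfying (2.4). In particular, one ordering serves for all nonnegative diagonal shifts of $A$.*

*Proof.* Start the induction in the proof of Theorem 2.2 from the pair $A,A'$. □

## 6. An Application and a Comparison with the Nonplanar Case

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The first theorem of this section converts the drop tolerance into spectral accuracy.

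**THEOREM 6.1.** *Let $A$ be as in Theorem 5.1, with smallest eigenvalue $\lambda$, and let $0<\epsilon<1$. For $\tau=\epsilon\lambda/n$ and the ordering of Section 5, IC($\tau$) takes $O(n\log^{30}n\,\log^{10}(n/(\epsilon\lambda)))$ operations and gives*

$$(1-\epsilon)A\preceq LL^T\preceq(1+\epsilon)A. \tag{6.1}$$

*Proof.* We have $\tau\leqslant1/3$ and $\|R\|_2\leqslant n\tau=\epsilon\lambda$. □

*Example.* Consider the five-point discretization of (1.1) on any part of a square grid, such that every connected component is joined to a Dirichlet point. Let the edge weights, including those at the boundary, lie in $[1,\Gamma]$. No regularity is assumed.

Each unknown is joined to the boundary by at most $n$ edges, so $f_v^2\leqslant nE(f)$ when the boundary edges are included in $E$. The diffusion terms contribute at most $4\Gamma$ to each diagonal entry. After scaling to unit diagonal we therefore have $\lambda\geqslant1/(4\Gamma n^2)$, for any $a_0\geqslant0$.

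With $\epsilon=1/3$, the preconditioned matrix has condition number at most 2. Once the ordering is known, ICCG thus reduces the error in the energy norm by any fixed factor in $n\log^{O(1)}(n\Gamma)$ operations, including the decomposition.

Nested dissection needs only small separators. The next theorem shows that these do not suffice for Theorem 5.1.

**THEOREM 6.2.** *For each $m\geqslant2$ there is a symmetric M-matrix $A$ of order $n=2m^2$, with unit diagonal and smallest eigenvalue at least $1/n$, whose graph is contained in the $m\times m\times2$ grid and which has the following property. In every ordering, for every lower triangular $L$ satisfying (6.1) with $\epsilon=cm^{-7}$, the sum of the squared column counts is at least $cn^{3/2}$.*

*Proof.* Call the rows of the first layer and the columns of the second layer *wires*. Let $A=I-B$, where $B$ has entries $b=(1-m^{-2})/2$ along the wires and $m^{-2}/2$ between corresponding points of the two layers. The row sums of $B$ are at most $1-1/n$.

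Consider a wire segment with $1\leqslant r\leqslant m$ edges. The walks between its ends, with inner vertices strictly inside it, have total weight $b\sinh\xi/\sinh(r\xi)$, where $2b\cosh\xi=1$. Since $\xi\leqslant2/m$, this weight is at least $c/m$.

Read the ordering backwards, and let $x$ be the first vertex met on the $j$th wire to be met, where $j\leqslant m$. Then $T(x)$ misses the wire of $x$ and meets exactly $j-1$ other wires.

Each of these can be reached from the wire of $x$, either directly or through a crossing wire that misses $T(x)$. Follow it up to the first vertex $s\in T(x)$. This route is a simple path consisting of at most three wire segments and two edges between layers. Hence $k_{T(x)}(x,s)\geqslant c'm^{-7}$ for an absolute $c'>0$.

Relation (6.1) passes to Schur complements. As those of $A$ have diagonal entries at most 1, corresponding entries differ by at most $\epsilon$. If $\epsilon<c'm^{-7}$, column $x$ of $L$ therefore has at least $j-1$ off-diagonal nonzeros. Summing the squares over $j\leqslant m$ gives the result. □

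## 7. Conclusions

For planar symmetric M-matrices, the $n^{3/2}$ cost of Choleski decomposition comes from the demand for exactness. If entries below any fixed negative power of $n$ may be dropped after diagonal scaling, the unmodified process of [13] takes nearly linear work in a suitable ordering, whatever the entries are. A second layer of grid points already destroys this property.

The results are asymptotic and assume exact arithmetic. The powers of the logarithms have not been optimized, and no numerical experiments are reported. The saving is in operations, since nested dissection already needs only $O(n\log n)$ storage.

Our ordering rule costs more than a complete decomposition, so we do not obtain a faster method for a single system. Whether an ordering with the property of Theorem 5.1 can be found in nearly linear time is left open.
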